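# A One-Comparison Proof of the Oracle Property for Factorized High Order Sparse Learning Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the oracle property of the Group Factorized High order Interactions Model (Group FHIM) of Purushotham, Min, Kuo and Gerstein. The proof compares the penalized likelihood at its local minimizer with its value at one explicit point. The convergence rate and the normal limit are both read from the resulting bound. Unlike the standard proofs, it needs no stationarity equation, no prior recovery of the support and no limit theorem for minimizers. The same inequality proves sparsistency, which the original theorem assumes, and extends the result to several factors, where the Fisher information is singular.

## 1 Introduction

A sparse estimator has the oracle property if, in large samples, it does as well as maximum likelihood with the zero coefficients known beforehand. Purushotham et al. [12] state this property for Group FHIM, which factorizes the pairwise feature interactions and places a group penalty on the factors. Their main result has two parts: a convergence rate (their Theorem 5.1) and an efficient normal limit (their Theorem 5.2). The second part assumes *sparsistency*, meaning that the zero groups are estimated as exactly zero with probability tending to one. They leave its proof open.

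Such results are usually proved in sequence: first the rate, then the exact zeros, and finally the limit law from the equations satisfied by the remaining coordinates. In this paper, we instead write down a point that has the required limit law by construction, and bound its distance from the estimator.

The paper makes three contributions: (1) it proves both parts of the main result from a single comparison, with no added hypothesis; (2) it removes the sparsistency assumption and then proves it; (3) it shows that the information condition of [12] fails for two or more factors, and covers that case under a weaker condition. The proof of the main result is Lemma 4.1 together with the three steps in section 5.1.

## 2 Related Work

The sequential argument is due to Fan and Li [4]. It was carried over to group penalties by Wang and Leng [15] and to interaction models by Choi, Li and Zhu [3]. Suzuki and Yoshida [13] give a compact version for a quadratic surrogate of the loss. For convex losses, Zou [17] obtains the limit law by epi-convergence, following [6], [9]. Another approach solves the problem restricted to the true support and then checks the optimality conditions of the full problem [10].

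Our ingredients are known. Lemma 4.1 is a form of the basic inequality of Lasso theory [2], [11], and oracle estimators serve as reference points in the analysis of reweighted Lasso methods [5]. Comparing an estimator with the minimizer of a quadratic approximation is classical [14, Theorem 5.23]. The closest precedent is Hjort and Pollard [8], who use it to obtain consistency and normality together for convex criteria. Bellec and Kuchibhotla [1] treat penalized estimators, with a reference point that itself solves a penalized problem. Our contribution is to center the basic inequality at an explicit, unpenalized point, so that one bound serves both tuning regimes of [12]. None of these works is invoked in our proofs.

Section 3 fixes the notation, section 4 proves the inequality, and section 5 derives the theorems. Section 6 compares the argument with earlier ones, and section 7 concludes.

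## 3 Notations and Problem Formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $x_+=\max(x,0)$. The abbreviation w.h.p. means "with probability tending to one".

In Group FHIM, the density $f(V,\theta)$ of an observation $V=(X,y)$ depends on $\theta=(\beta,\alpha_1,\dots,\alpha_K)$ through

$$Z(X)=\beta^TX+\sum_{k=1}^K\sum_{i\ne j}\alpha_{ki}\alpha_{kj}X_iX_j. \tag{3.1}$$

The dimension $d=p(K+1)$ of $\theta$ is fixed. The feature groups split $\beta$ and each $\alpha_k$, and so partition the coordinates of $\theta$ into blocks $g$. The objective is

$$Q_n(\theta)=L_n(\theta)+\sum_g\lambda_{n,g}\|\theta_g\|,\qquad L_n(\theta)=-\frac1n\sum_{i=1}^n\log f(V_i,\theta), \tag{3.2}$$

with weights $\lambda_{n,g}\ge0$. Let $\theta^*$ be the true parameter and put

$$\mathcal A=\{g:\theta_g^*\ne0\},\qquad a_n=\max_{g\in\mathcal A}\lambda_{n,g},\qquad b_n=\min_{g\notin\mathcal A}\lambda_{n,g}.$$

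Subscripts $\mathcal A$ and $\mathcal A^c$ select the corresponding coordinates. If either set is empty, the terms referring to it are omitted. The weights may depend on the data, in which case limits of $a_n$ and $b_n$ are taken in probability. An unpenalized intercept can be included as a block of $\mathcal A$ with weight zero, since the proof uses only $\theta^*_{\mathcal A^c}=0$.

## 4 The Comparison Inequality

Suppose we move away from a point $t$ supported on $\mathcal A$. The penalty on $\mathcal A$ can fall only at a rate of order $a_n$, while the penalty on $\mathcal A^c$ rises at rate at least $b_n$. The following deterministic lemma weighs these rates against the gradient at $t$.

**Lemma 4.1.** *Let $L_n$ be $C^2$ near a convex set $B$, with $\nabla^2L_n\succeq2c\,\mathrm{Id}$ on $B$. Let $\theta,t\in B$ satisfy $t_{\mathcal A^c}=0$ and $Q_n(\theta)\le Q_n(t)$. Then $u=\theta-t$ and $\gamma=\nabla L_n(t)$ satisfy*

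$$c\|u\|^2\le\big(\|\gamma_{\mathcal A}\|+\sqrt d\,a_n\big)\|u_{\mathcal A}\|+\big(\|\gamma_{\mathcal A^c}\|-b_n\big)_+\|u_{\mathcal A^c}\|. \tag{4.3}$$

*Proof.* By Taylor's theorem,

$$L_n(\theta)-L_n(t)\ge\gamma^Tu+c\|u\|^2. \tag{4.4}$$

The difference $\|\theta_g\|-\|t_g\|$ is at least $-\|u_g\|$ for $g\in\mathcal A$, and equals $\|u_g\|$ otherwise. Since $\sum_{g\in\mathcal A}\|u_g\|\le\sqrt d\,\|u_{\mathcal A}\|$ and $\sum_{g\notin\mathcal A}\|u_g\|\ge\|u_{\mathcal A^c}\|$,

$$0\ge Q_n(\theta)-Q_n(t)\ge c\|u\|^2+\gamma^Tu-\sqrt d\,a_n\|u_{\mathcal A}\|+b_n\|u_{\mathcal A^c}\|.$$

Now apply Cauchy–Schwarz to $\gamma^Tu$ separately on $\mathcal A$ and on $\mathcal A^c$. ∎

## 5 Theoretical Properties

**Problem Setup:** We use the regularity conditions of [12].

**(R1)** The $V_i$ are i.i.d. with density $f(\cdot,\theta^*)$, from a family with common support. The score $\nabla\log f(V,\theta)$ has mean zero under $\theta$, and its covariance $\mathbf I(\theta)$ equals $-E_\theta\nabla^2\log f(V,\theta)$.

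**(R2)** The matrix $\mathbf I=\mathbf I(\theta^*)$ is finite and positive definite.

**(R3)** For almost every $V$, all third partial derivatives of $\log f(V,\cdot)$ exist on a fixed open neighborhood $\omega$ of $\theta^*$. They satisfy $|\partial_j\partial_k\partial_l\log f(V,\theta)|\le M_{jkl}(V)$ there, with $EM_{jkl}(V)<\infty$.

The submodel $\theta_{\mathcal A^c}=0$ has the $\mathcal A$-part of the score as its own score. Its information matrix, written $\mathbf I(\theta^*_{\mathcal A})$ in [12], is therefore the block $\mathbf I_{\mathcal{AA}}$.

### 5.1 Asymptotic Oracle Properties when $n\to\infty$

The two theorems are numbered as in [12]. As usual, the existence of a local minimizer is asserted w.h.p.

**Theorem 5.1.** *If (R1)–(R3) hold and $a_n\to0$, then $Q_n$ has a local minimizer $\hat\theta_n$ with $\|\hat\theta_n-\theta^*\|=O_P(n^{-1/2}+a_n)$.*

**Theorem 5.2.** *If moreover $\sqrt n\,a_n\to0$ and $\sqrt n\,b_n\to\infty$, then every such sequence of local minimizers satisfies*

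$$\sqrt n\,(\hat\theta_n-\theta^*)_{\mathcal A}\to_dN(0,\mathbf I_{\mathcal{AA}}^{-1}).$$

*Proof of both theorems.*

**Step 1: the estimator.** Put

$$M=\sum_{j,k,l}M_{jkl},\qquad \bar M_n=\frac1n\sum_iM(V_i),\qquad \varepsilon_n=\|\nabla^2L_n(\theta^*)-\mathbf I\|.$$

Let $3c>0$ be the least eigenvalue of $\mathbf I$. Fix a closed ball $B\subset\omega$ centered at $\theta^*$, of radius $r>0$ with $r\,EM<c$. By (R3) and the mean value theorem, applied one coordinate at a time, $L_n$ is $C^2$ on $\omega$ and

$$\|\nabla^2L_n(\theta)-\mathbf I\|\le\varepsilon_n+\bar M_n\|\theta-\theta^*\|\qquad(\theta\in B). \tag{5.5}$$

The law of large numbers gives $\varepsilon_n\to0$ and $\bar M_n\to EM$. So w.h.p. $\varepsilon_n+r\bar M_n\le c$, and hence $\nabla^2L_n\succeq2c\,\mathrm{Id}$ on $B$.

On this event $Q_n$ is continuous and strictly convex on $B$. It thus has a unique minimizer $\hat\theta_n$ over $B$, and no other local minimizer in $B$. Off this event, set $\hat\theta_n=\theta^*$.

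**Step 2: the comparison point.** Let $S_n=-\nabla L_n(\theta^*)$. The central limit theorem gives $\sqrt n\,S_n\to_dN(0,\mathbf I)$. For any random $t_n=\theta^*+O_P(n^{-1/2})$, integrating the Hessian from $\theta^*$ to $t_n$ and using (5.5) gives

$$\nabla L_n(t_n)=-S_n+\mathbf I\,(t_n-\theta^*)+o_P(n^{-1/2}). \tag{5.6}$$

Choose the point supported on $\mathcal A$ at which the two leading terms cancel on $\mathcal A$:

$$\tilde\theta_{n,\mathcal A}=\theta^*_{\mathcal A}+\mathbf I_{\mathcal{AA}}^{-1}S_{n,\mathcal A},\qquad\tilde\theta_{n,\mathcal A^c}=0.$$

By construction,

$$\tilde\theta_n=\theta^*+O_P(n^{-1/2}),\qquad\sqrt n\,(\tilde\theta_n-\theta^*)_{\mathcal A}\to_dN(0,\mathbf I_{\mathcal{AA}}^{-1}). \tag{5.7}$$

By (5.6), the gradient $\nabla L_n(\tilde\theta_n)$ is $o_P(n^{-1/2})$ on $\mathcal A$ and $O_P(n^{-1/2})$ on $\mathcal A^c$.

**Step 3: the comparison.** W.h.p. $\tilde\theta_n\in B$, so $Q_n(\hat\theta_n)\le Q_n(\tilde\theta_n)$. Apply Lemma 4.1 and bound $\|u_{\mathcal A}\|$ and $\|u_{\mathcal A^c}\|$ by $\|u\|$. This gives, w.h.p.,

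$$\boxed{\,c\,\|\hat\theta_n-\tilde\theta_n\|\le o_P(n^{-1/2})+\sqrt d\,a_n+\big(O_P(n^{-1/2})-b_n\big)_+\,} \tag{5.8}$$

Since $b_n\ge0$, the right side is $O_P(n^{-1/2}+a_n)$. By (5.7), so is $\|\hat\theta_n-\theta^*\|$. If $a_n\to0$, then w.h.p. $\hat\theta_n$ is interior to $B$, and hence a local minimizer of $Q_n$. This proves Theorem 5.1.

If $\sqrt n\,a_n\to0$ and $\sqrt n\,b_n\to\infty$, the last term of (5.8) is zero w.h.p. and the others are $o_P(n^{-1/2})$. By Slutsky's lemma, $\hat\theta_n$ inherits the limit law in (5.7). Any other consistent sequence of local minimizers lies in $B$ w.h.p., and so equals $\hat\theta_n$ w.h.p. by Step 1. This proves Theorem 5.2. ∎

**Remark.** The proof of the main result is now complete, and it did not use the sparsistency hypothesis of [12]. That hypothesis follows from a second use of the lemma, at the truncated point considered by Fan and Li [4].

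**Corollary 5.1.** *Under the hypotheses of Theorem 5.2, $P(\hat\theta_{n,\mathcal A^c}=0)\to1$.*

*Proof.* Let $t_n$ agree with $\hat\theta_n$ on $\mathcal A$ and vanish elsewhere. Then $\|t_n-\theta^*\|\le\|\hat\theta_n-\theta^*\|$, so $t_n\in B$, and $\nabla L_n(t_n)=O_P(n^{-1/2})$ by (5.6). Apply (4.3) with $u=\hat\theta_n-t_n$. The first term vanishes because $u_{\mathcal A}=0$. The second vanishes w.h.p. because $\sqrt n\,b_n\to\infty$. Hence $u=0$ w.h.p. ∎

### 5.2 Properties of Group FHIM with Several Factors

This subsection is an extension and is not needed above. It concerns the rotational invariance familiar from factor analysis [7]. For a general theory of penalized estimation without identifiability, see [16].

**Proposition 5.1.** *In model (3.1) with $K\ge2$, condition (R2) fails.*

*Proof.* Suppose $\alpha_1^*\ne0$. Replacing $(\alpha_1^*,\alpha_2^*)$ by $(\alpha_1^*\cos s+\alpha_2^*\sin s,\ \alpha_2^*\cos s-\alpha_1^*\sin s)$ leaves $Z$ unchanged. The velocity $v\ne0$ of this curve at $s=0$ is therefore orthogonal to the score, so $v^T\mathbf Iv=0$. If instead $\alpha_1^*=0$, the $\alpha_1$-part of the score vanishes because $Z$ is even in $\alpha_1$. ∎

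The oracle property survives, because the penalty compensates for the missing curvature.

**Proposition 5.2.** *Assume (R1) and (R3), with $\mathbf I$ finite and $\mathbf I_{\mathcal{AA}}$ positive definite. If $\sqrt n\,a_n\to0$ and $\sqrt n\,b_n\to\infty$, then $Q_n$ has a local minimizer $\hat\theta_n$ with $\hat\theta_{n,\mathcal A^c}=0$ w.h.p. and $\sqrt n\,(\hat\theta_n-\theta^*)_{\mathcal A}\to_dN(0,\mathbf I_{\mathcal{AA}}^{-1})$.*

*Proof.* Let $q(\theta)=\frac12\|\theta_{\mathcal A^c}\|^2$ and $\mathbf J=\mathbf I+\nabla^2q$. Both summands of $\mathbf J$ are positive semidefinite, so $v^T\mathbf Jv=0$ forces $v_{\mathcal A^c}=0$ and then $v_{\mathcal A}=0$. Thus $\mathbf J$ is positive definite. Step 1, applied to $L_n+q$ and $\mathbf J$, gives $c>0$ and a ball $B$ on which $\nabla^2(L_n+q)\succeq2c\,\mathrm{Id}$ w.h.p.

Let $\hat\theta_n$ be a measurably chosen minimizer of $Q_n$ over the compact set $B_n=\{\theta\in B:\|\theta_{\mathcal A^c}\|\le b_n\}$. Any $t\in B$ with $t_{\mathcal A^c}=0$ lies in $B_n$ and has $q(t)=0$ and $\nabla q(t)=0$. So (4.4) holds at $\theta=\hat\theta_n$ after subtracting $\frac12\|u_{\mathcal A^c}\|^2$ from its right side. This loss is at most $\frac12b_n\|u_{\mathcal A^c}\|$, so (4.3) holds with $b_n/2$ in place of $b_n$.

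Step 2 inverts only $\mathbf I_{\mathcal{AA}}$. Hence (5.8) and the proof of Corollary 5.1 apply with $b_n/2$, giving the limit law and the exact zeros. In particular, w.h.p. $\hat\theta_n$ is interior to $B_n$ and so is a local minimizer. ∎

**Remark.** These hypotheses can hold for any $K$. Take logistic regression with standard Gaussian $X$. Conditions (R1) and (R3) hold and $\mathbf I$ is finite, since the derivatives of $\log f$ are locally bounded by polynomials in $X$. Let the $\alpha_k^*$ occupy disjoint sets of groups and have at least three nonzero entries each.

Suppose $v=(\delta_0,\dots,\delta_K)$ is supported on $\mathcal A$ and $v^T\mathbf Iv=0$. Then the derivative of $Z$ along $v$ is the zero polynomial in $X$. By disjointness, $\delta_0=0$ and $\alpha^*_{ki}\delta_{kj}+\alpha^*_{kj}\delta_{ki}=0$ for all $k$ and $i\ne j$. At three nonzero entries of $\alpha_k^*$, the ratios $\delta_{ki}/\alpha_{ki}^*$ sum to zero in pairs, so they vanish. Pairing one such $i$ with any other $j$ gives $\delta_{kj}=0$. Thus $v=0$, and $\mathbf I_{\mathcal{AA}}$ is positive definite.

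## 6 Comparison with Earlier Proofs

The proofs of [12] are in a supplement that we have not seen. Table 1 therefore compares our argument with the two shortest routes we know to such theorems. All three use a Taylor expansion, the law of large numbers and the central limit theorem.

| Further ingredient | Sequential [4], [13], [15] | Epi-convergence [17] | This paper |
|---|---|---|---|
| Separate argument for the rate in Theorem 5.1 | yes | yes | no |
| Exact zeros, proved or assumed, before the limit law | yes | no | no |
| Nonvanishing of active blocks and derivative of the penalty | yes | yes | no |
| Expanding and solving a stationarity equation | yes | no | no |
| Limit theorem for minimizers, with a limit taking the value $+\infty$ | no | yes | no |

Table 1: What each route needs to reach Theorems 5.1 and 5.2.

The saving has a simple source. A proof of the rate alone already needs an inequality like Lemma 4.1, centered at $\theta^*$. Moving the center to $\tilde\theta_n$ costs only the expansion (5.6), which the sequential route also needs. After that move, the proof of the rate is also the proof of the limit law, and the later stages disappear.

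## 7 Conclusions

We derived the rate and the efficient normal limit of Group FHIM from the single bound (5.8). The inequality behind it also proves sparsistency and handles several factors when only the active block of the information matrix is nonsingular.

Two questions remain outside this paper: (i) whether the greedy algorithm of [12] reaches the local minimizer that the theorems describe, and (ii) how fast $p$ may grow with $n$. Lemma 4.1 holds in every dimension, so the second question calls mainly for quantitative versions of (5.5)–(5.7).

## References

[1] P. C. Bellec and A. K. Kuchibhotla. First order expansion of convex regularized estimators. *arXiv:1910.05480*, 2019.

[2] F. Bunea, A. Tsybakov, and M. Wegkamp. Sparsity oracle inequalities for the Lasso. *Electronic Journal of Statistics*, 1:169–194, 2007.

[3] N. H. Choi, W. Li, and J. Zhu. Variable selection with the strong heredity constraint and its oracle property. *Journal of the American Statistical Association*, 105:354–364, 2010.

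[4] J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360, 2001.

[5] J. Fan, H. Liu, Q. Sun, and T. Zhang. I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *arXiv:1507.01037*, 2015.

[6] C. J. Geyer. On the asymptotics of constrained M-estimation. *The Annals of Statistics*, 22:1993–2010, 1994.

[7] K. Hirose and M. Yamamoto. Sparse estimation via nonconcave penalized likelihood in a factor analysis model. *arXiv:1205.5868*, 2012.

[8] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993; *arXiv:1107.3806*.

[9] K. Knight and W. Fu. Asymptotics for lasso-type estimators. *The Annals of Statistics*, 28:1356–1378, 2000.

[10] J. D. Lee, Y. Sun, and J. E. Taylor. On model selection consistency of regularized M-estimators. *arXiv:1305.7477*, 2013.

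[11] S. N. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27:538–557, 2012.

[12] S. Purushotham, M. R. Min, C.-C. J. Kuo, and M. Gerstein. Knowledge based factorized high order sparse learning models.

[13] T. Suzuki and N. Yoshida. Penalized least squares approximation methods and their applications to stochastic processes. *arXiv:1811.09016*, 2018.

[14] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[15] H. Wang and C. Leng. A note on adaptive group lasso. *Computational Statistics & Data Analysis*, 52:5277–5286, 2008.

[16] J. Yoshida and N. Yoshida. Penalized estimation for non-identifiable models. *arXiv:2301.09131*, 2023.

[17] H. Zou. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101:1418–1429, 2006.
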